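# A Short Proof of Completeness for SMT-Based Secure State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Imhotep-SMT algorithm of Shoukry et al. estimates the state of a linear system from noisy sensors, some of which are attacked. Their main theorem asserts that all sufficiently large attacks are identified, so that only the noise affects the estimate. We prove this with one triangle inequality, one Cauchy–Schwarz inequality and a completed square. The same computation bounds the error under attacks of any size. The theorem needs correction as printed in the arXiv paper: its attack threshold is too small for any algorithm, and one of its acceleration heuristics is unsafe. We give counterexamples and prove the theorem with the exact threshold, keeping the original observability assumption and error bound.

## I. Introduction

A controller that depends on many sensors must be prepared for some of them to be corrupted deliberately. Without noise, the state of a linear system can be recovered despite $\bar s$ attacked sensors exactly when the system stays observable after any $2\bar s$ sensors are removed [5], [6]. With noise, a small attack can pass for measurement error. The question becomes how large an attack must be before its identification is guaranteed.

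Shoukry, Nuzzo, Puggelli, Sangiovanni-Vincentelli, Seshia and Tabuada [1] study this question for a detector based on Satisfiability Modulo Theories (SMT). Let $\Psi$ be the noise bound, $\epsilon$ the solver tolerance, and $\Delta_s<1$ and $\bar o$ the system constants recalled in Section IV. Their main result [1, Theorem IV.3] promises identification of all attacked sensors, with squared estimation error at most $\bar o\Psi^2$, if every nonzero attack signal $E_i$ satisfies

$$\|E_i\|^2>\frac{2\Psi^2+\epsilon}{1-\Delta_s}. \tag{I.1}$$

**This statement is false.** Step (d) of its proof applies the reverse triangle inequality to squared norms, and Section V shows that no algorithm has the promised guarantee. We prove the same conclusion under

$$\|E_i\|>\frac{2\Psi+\epsilon}{\sqrt{1-\Delta_s}}, \tag{I.2}$$

and show that this threshold cannot be lowered.

The closest earlier arguments are of two kinds: (i) projection of the measurements and (ii) direct estimates on the residual.

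The first kind includes [1] and its journal version [2], for which we rely on the account of Luo, Pajic and Zavlanos [3, Proposition 2]. The corrected noise coefficient is already in [2], whose threshold is (I.2) with $\sqrt\epsilon$ in place of $\epsilon$. Both proofs apply the projector $I-\mathcal O_{\mathcal I}\mathcal O_{\mathcal I}^+$ to the attack and to the noise and compare the two images. In [1], the lower bound on the projected attack uses idempotence, a block reduction, the spectra of $AB$ and $BA$, and an appendix based on matrix square roots. The proof in [3] imports the resulting inequalities from [2].

For the second kind, Lee, Shim and Eun [4, Theorem 1] start from a small residual and bound first the state error and then the attack. Their test and constants are different. We argue in the same direction, but obtain both bounds at once by reading $\sqrt{\Delta_s}$ as a bound on the cosine between a sparse attack and a noiseless output. The passage from such a cosine bound to a distance bound is classical; see the strengthened Cauchy–Schwarz inequality of multilevel methods [7].

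Our contributions are the following:

- A self-contained proof of the corrected theorem that needs neither the residual projector nor the matrix lemmas supporting it.
- An error bound for arbitrary attacks, obtained from the same formula.
- Examples showing that the corrections to [1] are necessary and that (I.2) is exact.

Sections II and III describe the problem and the algorithm. Section IV contains the whole proof. Section V gives the examples, and Section VI concludes.

## II. The Secure State Estimation Problem

### A. Notation

Norms are Euclidean, or induced by the Euclidean norm. For a vector or matrix with one block per sensor, a subscript $\mathcal I\subseteq\{1,\dots,p\}$ selects the blocks in $\mathcal I$. The Moore–Penrose inverse of $M$ is $M^+$. If $M$ is injective, then $M^+M=I$, and $M^+y$ is the minimizer of $\|y-Mx\|$.

### B. System and Attack Model

The system has state in $\mathbb R^n$, known inputs and $p$ sensors:

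$$x^{(t+1)}=Ax^{(t)}+Bu^{(t)},\qquad y^{(t)}=Cx^{(t)}+a^{(t)}+\psi^{(t)}.$$

Stacking $\tau$ consecutive readings of sensor $i$ and subtracting the effect of the inputs gives

$$Y_i=\mathcal O_ix^*+E_i+W_i. \tag{II.1}$$

Here $x^*$ is the state at the start of the window, $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{\tau-1}$, and $E_i$ and $W_i$ collect the attack and the noise.

Sensor $i$ is *attacked* if $E_i\ne0$. At most $\bar s$ sensors are attacked, and $b^*\in\{0,1\}^p$ is their indicator vector. The noise obeys known bounds $\|W_i\|\le\Psi_i$. Put

$$\Psi_{\mathcal I}^2=\sum_{i\in\mathcal I}\Psi_i^2,\qquad \Psi=\Psi_{\{1,\dots,p\}},$$

so that $\|W_{\mathcal I}\|\le\Psi_{\mathcal I}\le\Psi$. In [1], the number $\Psi$ is written $\|\Psi\|_2$.

**Definition II.1 (Sparse observability).** The system is *$k$-sparse observable* if $\mathcal O_{\mathcal I}$ is injective whenever $|\mathcal I|\ge p-k$.

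For $\tau=n$, this is observability after the removal of any $k$ sensors. As in [1], a shorter window must retain this injectivity.

### C. Problem Statement

**Definition II.2 ($\delta$-completeness).** An algorithm is *$\delta$-complete* if it terminates with a pair $(x,b)\in\mathbb R^n\times\{0,1\}^p$ such that

$$\sum_i b_i\le\bar s,\qquad \operatorname{supp}(b^*)\subseteq\operatorname{supp}(b),\qquad \|x-x^*\|^2\le\delta.$$

These are the properties addressed by the proof of [1, Theorem IV.3]. The original formulation also constrains each residual separately, a requirement that [1, Section IV] replaces by the test (III.1) below. Remark IV.6 restores it.

## III. SMT-Based Detector

### A. Satisfiability Checking

Fix $\epsilon\ge0$. Given a set $\mathcal I$ of sensors, the detector computes the least-squares estimate $x=\mathcal O_{\mathcal I}^+Y_{\mathcal I}$. It *accepts* $\mathcal I$ if

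$$\|Y_{\mathcal I}-\mathcal O_{\mathcal I}x\|\le\Psi_{\mathcal I}+\epsilon, \tag{III.1}$$

and *rejects* it otherwise.

### B. Overall Architecture

**Algorithm 1 (Imhotep-SMT [1]).** Begin with the constraint $\sum_i b_i\le\bar s$ and repeat:

1. Obtain from a SAT solver any $b$ satisfying the current constraints. Let $\mathcal I=\{i:b_i=0\}$.
2. If $\mathcal I$ is accepted, return its estimate $x$ together with $b$.
3. Otherwise choose a rejected set $\mathcal J\subseteq\mathcal I$ and add the *certificate* $\sum_{i\in\mathcal J}b_i\ge1$ to the constraints.

### C. Generating UNSAT Certificates

We allow every rule for choosing $\mathcal J$. The trivial certificate of [1] takes $\mathcal J=\mathcal I$. The conflicting certificate searches for a smaller rejected set; if it finds none, we take $\mathcal J=\mathcal I$. A supplementary heuristic in [1], the agreeable certificate, can prevent the algorithm from returning an answer. Section V-B treats it separately.

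## IV. Completeness in the Presence of Noise

Throughout this section the system is $2\bar s$-sparse observable.

**Definition IV.1.** Set

$$\bar o=\max_{\mathcal I}\|\mathcal O_{\mathcal I}^+\|^2,\qquad 
\Delta_s=\max_{\substack{\Gamma\subseteq\mathcal I,\ |\Gamma|\le\bar s\\ |\mathcal I|\ge p-\bar s}}\ \max_{\|v\|=1}\ \frac{\|\mathcal O_\Gamma v\|^2}{\|\mathcal O_{\mathcal I}v\|^2}.$$

Each denominator exceeds its numerator by $\|\mathcal O_{\mathcal I\setminus\Gamma}v\|^2$, which is positive because $|\mathcal I\setminus\Gamma|\ge p-2\bar s$. The maximum is attained by compactness, so $\Delta_s<1$.

These are the constants of [1], where the inner maximum is written $\lambda_{\max}(GH^{-1})$, with $G=\mathcal O_\Gamma^T\mathcal O_\Gamma$ and $H=\mathcal O_{\mathcal I}^T\mathcal O_{\mathcal I}$. Indeed, $v\neq0$ is a critical point of $v^TGv/v^THv$ with value $\lambda$ exactly when $Gv=\lambda Hv$. This says that $Hv$ is an eigenvector of $GH^{-1}$ with eigenvalue $\lambda$.

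**Lemma IV.2.** *If $|\mathcal I|\ge p-\bar s$ and $x$ satisfies (III.1), then both $\|E_{\mathcal I}\|$ and $\|\mathcal O_{\mathcal I}(x-x^*)\|$ are at most $(2\Psi+\epsilon)/\sqrt{1-\Delta_s}$.*

*Proof.* Write $e=E_{\mathcal I}$ and $z=\mathcal O_{\mathcal I}(x-x^*)$. By (II.1) and (III.1),

$$\|e-z\|=\|(Y_{\mathcal I}-\mathcal O_{\mathcal I}x)-W_{\mathcal I}\|\le2\Psi+\epsilon.$$

The vector $e$ vanishes outside the set $\Gamma$ of attacked sensors in $\mathcal I$, and $|\Gamma|\le\bar s$. Hence $\langle e,z\rangle\le\|e\|\|z_\Gamma\|\le\sqrt{\Delta_s}\,\|e\|\|z\|$. Therefore

$$\begin{aligned}
(2\Psi+\epsilon)^2&\ge\|e\|^2-2\sqrt{\Delta_s}\,\|e\|\|z\|+\|z\|^2\\
&=(1-\Delta_s)\|e\|^2+\big(\|z\|-\sqrt{\Delta_s}\,\|e\|\big)^2.
\end{aligned}$$

This bounds $\|e\|$. The first line is symmetric in $e$ and $z$, so the same bound holds for $\|z\|$. ∎

**Theorem IV.3 (Main theorem).** *Let the system be $2\bar s$-sparse observable and let $\epsilon\ge0$. If every attacked sensor satisfies (I.2), then Algorithm 1 is $\delta$-complete with $\delta=\bar o\Psi^2$.*

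*Proof. Termination.* A set $\mathcal J$ with no attacked sensor is accepted, since $x^*$ already achieves the residual $\|W_{\mathcal J}\|\le\Psi_{\mathcal J}$. Thus $b^*$ satisfies every certificate, and step 1 never fails. Each certificate excludes the assignment that prompted it. The algorithm therefore returns some $(x,b)$ within $\sum_{s=0}^{\bar s}\binom ps$ iterations.

*Identification.* The final set $\mathcal I$ is accepted and has at least $p-\bar s$ elements. If it contained an attacked sensor $i$, then $\|E_{\mathcal I}\|\ge\|E_i\|$ and (I.2) would contradict Lemma IV.2. Hence $\operatorname{supp}(b^*)\subseteq\operatorname{supp}(b)$.

*Estimation.* Now $Y_{\mathcal I}=\mathcal O_{\mathcal I}x^*+W_{\mathcal I}$. So $x-x^*=\mathcal O_{\mathcal I}^+W_{\mathcal I}$, whose squared norm is at most $\bar o\Psi^2$. ∎

When $\Psi=\epsilon=0$, every nonzero attack satisfies (I.2) and $\delta=0$, so the noiseless case needs no separate proof. The second bound of the lemma covers attacks below the threshold.

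**Theorem IV.4.** *Let the system be $2\bar s$-sparse observable. For attacks of any magnitude, Algorithm 1 terminates with*

$$\|x-x^*\|^2\le\frac{\bar o\,(2\Psi+\epsilon)^2}{1-\Delta_s}.$$

*Proof.* The termination argument did not use (I.2). Write $x-x^*=\mathcal O_{\mathcal I}^+\mathcal O_{\mathcal I}(x-x^*)$ for the final set $\mathcal I$ and apply Lemma IV.2. ∎

**Remark IV.5 (Other tolerance conventions).** For $\epsilon\le1$, the threshold of [2] is at least that of (I.2), so Theorem IV.3 covers it. Replacing $\epsilon$ by $\sqrt\epsilon$ throughout gives the test and threshold of [3].

The calculations in [1] actually use the test $\|Y_{\mathcal I}-\mathcal O_{\mathcal I}x\|^2\le\Psi_{\mathcal I}^2+\epsilon$. For that test, our proofs hold with $2\Psi+\epsilon$ replaced by $\Psi+\sqrt{\Psi^2+\epsilon}$, whose square is at most $4\Psi^2+2\epsilon$. Theorem IV.4 then improves the bound of [1, Theorem IV.5] by at least $2\bar o\Psi^2$.

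**Remark IV.6 (Individual residuals).** In the setting of Theorem IV.3, the closed convex set

$$\{\xi:\ \|Y_i-\mathcal O_i\xi\|\le\Psi_i\text{ for all }i\in\mathcal I\}$$

contains $x^*$. Projecting $x$ onto it cannot increase the distance to $x^*$. This final step enforces each sensor's own constraint with the same $\delta$.

## V. Counterexamples and Tightness

### A. The Attack Threshold

**Proposition V.1.** *Let $\kappa<4$ and $\beta\ge0$. There is a $2$-sparse observable system, with $\bar s=1$, on which no algorithm is $\delta$-complete for all attacks satisfying*

$$\|E_i\|^2>\frac{\kappa\Psi^2+\beta}{1-\Delta_s},$$

*whatever the value of $\delta$. In particular, (I.1) is insufficient for every $\epsilon$.*

*Proof.* Take $n=\tau=1$, $A=1$, $B=0$ and $C=(c,c,1)^T$ with $c\ge1$. Let the noise bounds be $(0,0,h)$ with $h>0$. Each sensor alone observes the state, and

$$\Psi=h,\qquad \bar o=1,\qquad \Delta_s=\frac{c^2}{c^2+1}.$$

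The measurement $Y=(ch,-ch,0)$ has two explanations:

| $x^*$ | $E$ | $W$ |
|---|---|---|
| $h$ | $(0,-2ch,0)$ | $(0,0,-h)$ |
| $-h$ | $(2ch,0,0)$ | $(0,0,h)$ |

Both have minimal attack support, because the two noiseless sensors disagree. Both satisfy the stated inequality if $4c^2h^2>(c^2+1)(\kappa h^2+\beta)$. To arrange this, choose $c$ with $4c^2>\kappa(c^2+1)$ and then take $h$ large.

An algorithm receives the same data in both cases and may flag only one sensor. It misses the attacked sensor in at least one case. ∎

For a numerical instance, take $c=2$, $h=1$ and $0<\epsilon\le1$. Then (I.1) reads $16>10+5\epsilon$. Algorithm 1 rejects every set containing sensors 1 and 2, and returns $x=\pm4/5$. In one of the two cases its squared error is $81/25$, while $\bar o\Psi^2=1$. So the error bound also fails under (I.1).

**Proposition V.2.** *Let $\bar s=1$, and fix any $2$-sparse observable system, $h>0$ and $\epsilon\ge0$. There are noise bounds with $\Psi=h$, admissible noise, and an attack with $\|E_i\|=(2\Psi+\epsilon)/\sqrt{1-\Delta_s}$, such that a set of at least $p-1$ sensors containing $i$ is accepted.*

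*Proof.* Choose $\mathcal I$, $\Gamma=\{i\}$ and $v$ attaining $\Delta_s$, which is positive. Attack only sensor $i$, with $E_i=\mathcal O_iv/\Delta_s$, and put $w=E_{\mathcal I}-\mathcal O_{\mathcal I}v$. Since

$$\langle E_{\mathcal I},\mathcal O_{\mathcal I}v\rangle=\|\mathcal O_{\mathcal I}v\|^2=\Delta_s\|E_i\|^2,$$

we have $\|w\|^2=(1-\Delta_s)\|E_i\|^2$. Rescale $v$ so that $\|w\|=2h+\epsilon$.

Let $W_{\mathcal I}=-hw/\|w\|$, let the remaining noise vanish, and set $\Psi_j=\|W_j\|$ for each $j$. Then $\Psi_{\mathcal I}=\Psi=h$. At the state $x^*+v$, the residual on $\mathcal I$ has norm $\|w+W_{\mathcal I}\|=h+\epsilon$. Hence $\mathcal I$ is accepted. ∎

The SAT solver may propose this set first. Thus even the strict inequality in (I.2) is needed.

### B. Agreeable Certificates

When $p>3\bar s$, [1, Algorithms 4 and 5] add a step after each rejection. They select the $p-2\bar s$ sensors of $\mathcal I$ with the smallest normalized residuals $\|Y_i-\mathcal O_ix\|^2/\|\mathcal O_i\|^2$. If this set is accepted, they impose $b_i=0$ on all its members.

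This step is unsafe even under (I.2). Take $n=\tau=\bar s=1$, $C=(4,2,2,1)^T$, noise bounds $(0,0,0,1)$ and $\epsilon\le1/2$. Let $x^*=0$, $E=(6,0,0,0)$ and $W=(0,0,0,1)$. Then $\Delta_s=16/21$, and (I.2) holds because $36>(5/2)^2\cdot21/5$.

If the first proposal is $b=0$, it is rejected with $x=1$ and normalized residuals $(1/4,1,1,0)$. The selected set $\{1,4\}$ is accepted, since its residual at the state $3/2$ has norm $1/2$. This forces $b_1=0$. By Lemma IV.2 every later proposal is rejected, so no estimate is returned.

There are two ways to keep the heuristic. Let $\Delta_s'$ be defined like $\Delta_s$, but over sets with $|\mathcal I|\ge p-2\bar s$.

**Proposition V.3.** *Theorem IV.3 remains true with agreeable certificates added, under either of the following conditions:*

1. *The agreeable certificates are discarded whenever the Boolean constraints become unsatisfiable.*
2. *The system is $3\bar s$-sparse observable, and (I.2) holds with $\Delta_s'$ in place of $\Delta_s$.*

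*Proof.* Additional certificates affect only the claim that step 1 never fails. Under condition 1, the constraints left after discarding are satisfied by $b^*$.

Under condition 2, we have $\Delta_s\le\Delta_s'<1$, because $|\mathcal I\setminus\Gamma|\ge p-3\bar s$. The proof of Lemma IV.2 applies, with $\Delta_s'$, to sets of size $p-2\bar s$. An accepted set of that size therefore contains no attacked sensor, so $b^*$ satisfies the agreeable certificates too. ∎

For $\Psi=\epsilon=0$, condition 2 reduces to $3\bar s$-sparse observability. This is the hypothesis that [1, Proposition III.6] itself places on the heuristic.

## VI. Conclusions

The completeness of Imhotep-SMT rests on two observations. A successful residual test puts the attack close to a noiseless output of the system. Sparse observability keeps the angle between these two vectors away from zero, so both must be short. The bound on the first identifies all attacks above the exact threshold, and the bound on the second controls the error caused by smaller attacks.
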